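# Universality Classes of Parametric Eigenfunction Correlations in Wigner Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the microscopic bulk limits of the levels and eigenfunctions of $H+V(x)$. Here $H$ is a real or complex Wigner matrix with all moments finite, and $V(x)$ is deterministic with $V(0)=0$. We assume that the $T$-matrix of $V(x)$ is Hölder continuous in $x$, in trace and in Hilbert–Schmidt norm, uniformly in the dimension. The local process then converges if and only if the traces of products of $T$-matrices and their adjoints converge, and these traces are complete invariants of the limit. For a linear traceless perturbation at the band centre, scaling by the level velocity gives the Gaussian-process limit if and only if $\|V\|^2/\mathrm{Tr}\,V^2\to0$.

---

The local statistics of a large Wigner matrix do not depend on the distribution of its entries. Its bulk levels converge to the sine process [1], and the components of its eigenvectors become Gaussian [2].

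For a Hamiltonian that depends on a parameter, Simons and Altshuler [3] predicted that level correlations are universal once the parameter is scaled by the RMS level velocity. Alhassid and Attias [4] argued, for Gaussian matrix processes, that this scaling works for all correlators, including those of eigenfunctions. Different level correlations were later predicted for perturbations of small rank [5,6], and we take from [6] the idea of describing a perturbation by its scattering matrix. The closest rigorous results for deterministic perturbations lie on either side of the microscopic regime. Matrix elements of a perturbation of large rank in the eigenbasis are jointly Gaussian [7], which describes infinitesimal changes of the parameter. When $\mathrm{Tr}\,V^2\gg1$, the old and new eigenvectors are almost orthogonal [8]. Microscopic limits have been studied for special dynamics, namely Brownian motion [9,10] and passage to minors [11].

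Here we treat the microscopic regime for deterministic families of any rank, with any fixed number of parameters. We first state the classification and apply it to the two correlators of [4]. The proof comes last. Its main steps are an approximate rotation invariance of neighbouring eigenvectors and a dimension-free estimate for determinants of Haar-rotated matrices.

A *Wigner matrix* $H$ is an $N\times N$ real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrix whose entries are independent up to symmetry. They are distributed as $\chi/\sqrt N$ above the diagonal and as $\chi_d/\sqrt N$ on it. Both variables are centred and have all moments, with $\mathbb E|\chi|^2=1$ and $\mathbb E\chi_d^2=2/\beta$. If $\beta=2$ we also require $\mathbb E\chi^2=0$. Let $\rho_{sc}$ be the semicircle density on $[-2,2]$ and $m_{sc}$ its Stieltjes transform. Fix $|E|<2$ and put
$$\rho=\rho_{sc}(E),\qquad m=m_{sc}(E+i0)=-E/2+i\pi\rho .$$

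Let $\Omega\subset\mathbb R^d$ be a compact cube containing $0$. Let $V(x)=V_N(x)$, $x\in\Omega$, be deterministic matrices of the same symmetry type as $H$, with $V(0)=0$. The $T$-matrix is
$$t(x)=\rho V(x)\,(1+mV(x))^{-1},$$
so that $1-2\pi i\,t(x)$ is the unitary scattering matrix. Write $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $\nu(B)=|\mathrm{Tr}B|+\|B\|_2$. We assume that, for some $C_0$ and $\alpha\in(0,1]$ independent of $N$,
$$\nu\big(t(x)-t(x')\big)\le C_0|x-x'|^\alpha. \tag{1}$$
This holds whenever $V$ itself obeys such a bound, because $\|(1+mV)^{-1}\|\le1/\pi\rho$ and
$$t(x)-t(x')=\rho\,(1+mV(x))^{-1}\big(V(x)-V(x')\big)(1+mV(x'))^{-1}. \tag{2}$$
The *scattering traces* are the numbers
$$\mathrm{Tr}\;t^{\#}(x_1)\cdots t^{\#}(x_k),\qquad k\ge1,\quad x_a\in\Omega, \tag{3}$$
where each $t^\#$ is either $t$ or $t^*$.

Label the ordered eigenvalues of $H$ so that $\lambda_{-1}<E\le\lambda_0$, and put $\ell_j=N\rho(\lambda_j-E)$. Let $u_j$ be orthonormal eigenvectors, multiplied by independent uniform signs ($\beta=1$) or phases ($\beta=2$). The local levels and all overlaps between their eigenfunctions are encoded in
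$$\mathcal G_N(x,\zeta)_{ij}=\big\langle u_i,\,[N\rho(H+V(x)-E)-\zeta]^{-1}u_j\big\rangle .$$
We extend this matrix by zero to $\ell^2(\mathbb Z)$ and write $\mathcal G_N(x)=\mathcal G_N(x,i)$. Convergence of $\mathcal G_N$ always means convergence in law for the norm $\sup_{x\in\Omega}\|\cdot\|_2$.

**Theorem.** *Let $H$ be a Wigner matrix, let $|E|<2$, and assume (1). Then $\mathcal G_N$ converges if and only if all the traces (3) converge. In that case the limit $\mathcal G$ has the following properties.*

*(i) Its law depends only on $\beta$ and the limits of (3), and it determines those limits.*

*(ii) Almost surely, for every $x$, $\mathcal G(x)=(\mathcal H(x)-i)^{-1}$ for a self-adjoint operator $\mathcal H(x)$ on $\ell^2(\mathbb Z)$ whose spectrum is discrete and unbounded in both directions.*

We add three comments. First, by (1) and the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which the traces converge. The theorem therefore describes all limits under (1).

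Second, the limit is explicit. Let $(\ell_j)$ be the $\mathrm{Sine}_\beta$ process of unit density. Independently, let $Y_{ij}(x)$ be the limit in law of $\langle g_i,t(x)g_j\rangle$, where the $g_j$ are independent standard Gaussian vectors in $\mathbb R^N$ or $\mathbb C^N$. Arrays of this kind appear in the Olshanski–Vershik classification [12]. For $y,\Lambda\ge1$ define the diagonal matrices
$$r_j=\frac1{\ell_j-iy},\qquad r^\Lambda_j=\Big(r_j-\frac{i\pi}{2\Lambda}\Big)\mathbf 1_{|\ell_j|\le\Lambda}.$$
With every matrix restricted to the indices $|\ell_j|\le\Lambda$, put
$$\Psi_{y,\Lambda}(x)=r-r\,Y(x)\big(1+r^\Lambda Y(x)\big)^{-1}r . \tag{4}$$
We shall see that $\Psi_{y,\Lambda}(1+i(y-1)\Psi_{y,\Lambda})^{-1}\to\mathcal G$ in probability, when $\Lambda\to\infty$ and then $y\to\infty$.

Third, if $\|V(x)\|\to0$ for each $x$, then all traces with $k\ge3$ vanish in the limit and $Y$ is Gaussian. Otherwise the longer traces carry information that a change of the parameter cannot remove.

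We now turn to correlators. Let $\epsilon_j(x)$ be the ordered eigenvalues of $N\rho(H+V(x)-E)$, labelled by the same set of integers as at $x=0$, and let $\psi_j(x)$ be normalized eigenvectors. The overlap and projection correlators of [4] are
$$o_N(x)=\mathbb E\sum_{0\le\ell_j\le1}|\langle\psi_j(0),\psi_j(x)\rangle|^2,\qquad p_N(x)=\mathbb E\sum_{0\le\ell_j\le1}\langle\psi_j(0),\psi_j(x)\rangle .$$
In $p_N$ we have summed the projection correlator over an orthonormal basis. It is defined for $\beta=d=1$, with the sign of $\psi_j(x)$ followed continuously. A level that meets another one contributes zero.

**Corollary 1.** *Assume (1) and the convergence of (3). Then any finitely many functions $\epsilon_j(\cdot)$, in the uniform topology, and any finitely many products*
$$\langle\psi_{j_1}(x_1),\psi_{j_2}(x_2)\rangle\langle\psi_{j_2}(x_2),\psi_{j_3}(x_3)\rangle\cdots\langle\psi_{j_k}(x_k),\psi_{j_1}(x_1)\rangle$$
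*converge jointly in law to those of $\mathcal H$. Moreover $o_N(x)$ converges, and its limit depends only on $\beta$ and the limits of (3).*

The Gaussian processes of [4] are stationary GOE- or GUE-valued processes with correlation function $f(u)=1-\kappa u^2+o(u^2)$, $\kappa>0$. In the velocity-scaled parameter $x=(4\kappa\rho^2N/\beta)^{1/2}u$ and at $E=0$, they have a common limit $\mathcal G^{GP}_\beta$, as we check at the end.

**Corollary 2.** *Let $E=0$ and $V(x)=xV_N$, where $\mathrm{Tr}V_N=0$ and the velocity scaling $(2/\beta)\rho^2\,\mathrm{Tr}V_N^2=1$ holds. Then $\mathcal G_N\to\mathcal G^{GP}_\beta$ if and only if $\|V_N\|\to0$. In that case $o_N(x)$, and $p_N(x)$ when $\beta=1$, have the same limits as for the Gaussian process.*

For example, a step potential covering half of the sites belongs to the Gaussian class. A potential on two sites with the same velocity scaling does not.

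We begin the proof by listing the results that it uses. "With high probability" means with probability $1-O(N^{-L})$ for every $L$. We write $a\prec b$ if $|a|\le N^\varepsilon b$ with high probability for every $\varepsilon>0$. Put $G(z)=(H-z)^{-1}$ and $\langle B\rangle=N^{-1}\mathrm{Tr}B$.

**(A)** Rigidity [13]. We have $\sup_u|\#\{\lambda_j\le u\}-N\int_{-\infty}^u\rho_{sc}|\prec1$, and $\|H\|\le5/2$ with high probability.

**(B)** The point process $(\ell_j)$ converges to $\mathrm{Sine}_\beta$ [1]. The number variance of $\mathrm{Sine}_\beta$ grows logarithmically [14].

**(C)** The rank-uniform local law [15, Theorem 2.2]. Let $B_a$ be deterministic and traceless, and let $|z_a|\le5$. Put $\eta_*=\min_a|\mathrm{Im}\,z_a|$ and suppose that $N\eta_*\max_a|\mathrm{Im}\,m_{sc}(z_a)|\ge N^\varepsilon$. Then
$$\mathrm{Tr}\prod_{a=1}^kG(z_a)B_a-\Big(\prod_am_{sc}(z_a)\Big)\mathrm{Tr}\prod_aB_a\prec(N\eta_*)^{-1/2}\prod_a\|B_a\|_2 .$$

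**(D)** Thermalization for deformed matrices [16, Theorem 2.7]. Let $\Theta=\Theta^*$ and $B$ be deterministic and bounded in norm. Let $M(z)$ solve $M=(\Theta-z-\langle M\rangle)^{-1}$ with $\mathrm{Im}M>0$, and let $\gamma_i$ be the quantiles of the density $\langle\mathrm{Im}M\rangle/\pi$. For bulk indices, the eigenvectors of $H+\Theta$ satisfy
$$\langle u_i,Bu_j\rangle-\delta_{ij}\frac{\langle B\,\mathrm{Im}M(\gamma_i)\rangle}{\langle\mathrm{Im}M(\gamma_i)\rangle}\prec N^{-1/2}.$$

**(E)** A GOE or GUE matrix plus any deterministic matrix of the same symmetry has at least two eigenvalues in an interval $Q$ with probability at most $(CN|Q|)^2$ [17].

The statements (A)–(D) are uniform over entry distributions with given moment bounds. The quantities estimated below with $\prec$ are Hölder continuous in $x$ with constants $N^C$. A union bound over a fine net therefore makes each such estimate simultaneous in $x$.

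Our first task is to control the distant levels. Fix a closed interval $J\subset(-2,2)$ with $E$ in its interior. Divide $J$ into cells of length about $1/N$, and the rest of $[-3,3]$ into cells of length about $N^{-1/4}$. For functions on $[-3,3]$ put
$$\|\varphi\|_*=\sum_{\text{cells }Q}|Q|\sup_Q|\varphi|,\qquad w_\eta(\lambda)=\frac1{|\lambda-E|+\eta}.$$
Then $\|w_\eta\|_*\prec1$ for $\eta\ge1/N$. Let $\mathcal F_\eta$ consist of the functions with $|\varphi|\le Cw_\eta$ whose total variation is at most $C/\eta$ on $J$ and at most $C$ elsewhere.

**Lemma 1.** *For deterministic $B,\varphi,\psi$,*
$$\big\||\varphi|^{1/2}(H)\,B\,|\psi|^{1/2}(H)\big\|_2^2\prec\nu(B)^2\|\varphi\|_*\|\psi\|_* . \tag{5}$$
*Let $N^{-1+\varepsilon}\le\eta\le N^{-1/2}$, $\varphi_a\in\mathcal F_\eta$ and $\nu(B_a)\le C$. If $k\ge2$, or if $k=1$ and $\varphi_1$ is supported in $[E-\eta,E+\eta]$, then*
$$\mathrm{Tr}\prod_{a=1}^k\varphi_a(H)B_a-\Big(\prod_a\int\varphi_a\rho_{sc}\Big)\mathrm{Tr}\prod_aB_a\prec(N\eta)^{-1/3}. \tag{6}$$

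*Proof.* The law (C) applies to spectral parameters at height at least $N^{-1+\varepsilon'}$ over $J$ and at height about $N^{-1/4}$ elsewhere. Indeed, if one of them lies over $J$, then $\max|\mathrm{Im}\,m_{sc}|\ge c$. Otherwise $N\eta_*\max|\mathrm{Im}\,m_{sc}|\ge cN^{1/2}$.

Bound the indicators of two cells by Poisson kernels at these heights. Since $\varepsilon'$ is arbitrary, (C) gives
$$\|\mathbf 1_Q(H)B\mathbf 1_{Q'}(H)\|_2^2\prec\nu(B)^2|Q||Q'|$$
for traceless $B$. For scalar $B$ this follows from (A). Summing over the cells proves (5).

For $k\ge2$, the trace in (6) is bounded by the product of the norms $\||\varphi_a|^{1/2}(H)B_a|\varphi_{a+1}|^{1/2}(H)\|_2$. For the scalar part of $B_a$, which is $O(1/N)$, this norm is $\prec(N\eta)^{-1/2}$ by (A). We may thus take all $B_a$ traceless. Define
$$\tilde\varphi(\lambda)=\frac1\pi\int\varphi(u)\,\mathrm{Im}\frac1{\lambda-u-i\eta(u)}\,du,$$
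where $\eta(u)=\eta_1:=\eta(N\eta)^{-1/3}$ on $J$ and $\eta(u)=N^{-1/4}$ elsewhere. The bounds on the variation give
$$\|\varphi-\tilde\varphi\|_*\prec\eta_1/\eta+(N\eta)^{-1}+N^{-1/4}\prec(N\eta)^{-1/3}.$$
By (5) we may replace each $\varphi_a$ by $\tilde\varphi_a$. Integrating (C) now proves (6), because $\int|\varphi_a|\prec1$ and $(N\eta_1)^{-1/2}=(N\eta)^{-1/3}$.

For $k=1$, the scalar part is given by (A), and only the smoothing error needs a separate argument. A cell of $J$ contains $\prec1$ eigenvalues, and each of them has $\langle u_j,Bu_j\rangle\prec1/N$ by (5). Hence $J$ contributes $\prec\|\varphi-\tilde\varphi\|_*$. Outside $J$ we have $|\tilde\varphi|\le C\eta_1$, which contributes at most $C\eta_1\sqrt N\le C(N\eta)^{-1/3}$. ∎

**Lemma 2.** *Let $\eta$ be as in (6), and let $\delta\in\mathcal F_\eta$ satisfy $|\int\delta\rho_{sc}|\le(N\eta)^{-1/3}$. Put $\Delta=\delta(H)$ and $W=w_\eta(H)^{1/2}$. Let $K$ be deterministic with $\nu(K)\le C$. Then $K'=K(1+\Delta K)^{-1}$ exists with high probability, and for $\varphi\in\mathcal F_\eta$,*
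$$\|W(K'-K)W\|_2+|\mathrm{Tr}\,\varphi(H)(K'-K)|\prec(N\eta)^{-1/6}.$$

*Proof.* Put $Z=WKW$ and $S=W^{-1}\Delta W^{-1}$. Then $\|S\|\le C$, and $\|Z\|_2\prec1$ by (5). By (6),
$$\|ZSZ\|_2^2=\mathrm{Tr}\,W^2K\Delta KW^2K^*\Delta^*K^*\prec(N\eta)^{-1/3}.$$
Thus $(1+SZ)^{-1}=(1-SZ)(1-(SZ)^2)^{-1}$ exists and has norm $\prec1$. Since $1+\Delta K=W(1+SZ)W^{-1}$, we obtain
$$W(K'-K)W=-ZSZ+ZSZ\cdot SZ(1+SZ)^{-1}.$$
This proves the first bound. The last term has trace norm $\prec(N\eta)^{-1/6}$, and $\varphi(H)W^{-2}$ is bounded. The remaining contribution to the trace is $-\mathrm{Tr}\,\varphi(H)K\Delta K$, which is $\prec(N\eta)^{-1/3}$ by (6). ∎

From now on we put
$$K=t(x)/\rho,\qquad z=E+\frac{iy}{N\rho},\qquad G^x=(H+V(x)-z)^{-1},$$
with $y\ge1$ fixed as $N\to\infty$. We also fix the window
$$\eta=N^{-19/20},\qquad\Lambda_N=N\rho\eta,\qquad\mathcal I=\{j:|\ell_j|\le\Lambda_N\},\qquad n=|\mathcal I| .$$
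By (A), $n-2\Lambda_N\prec1$.

**Lemma 3.** *We have $\max_{a,b}|G^x_{ab}|\prec1$ and $\|\mathcal G_N(x)-\mathcal G_N(x')\|_2\prec|x-x'|^\alpha+N^{-1}$. The part of $\mathcal G_N(x,iy)$ outside the block $\mathcal I\times\mathcal I$ has Hilbert–Schmidt norm $\prec(N\eta)^{-1/2}$.*

*Proof.* Let $W=w_{1/N}(H)^{1/2}$, so that $\|W\|^2\le N$ and $\|W\|_2^2\prec N$. Let $G_0$ be the resolvent of $H+V(x)$ at $z_0=E+iN^{-1+\varepsilon}$. Apply Lemma 2 at scale $N^{-1+\varepsilon}$ with $\delta(\lambda)=(\lambda-z_0)^{-1}-m$. Then $G_0=G(z_0)-G(z_0)K'G(z_0)$, and so $\|W^{-1}G_0W^{-1}\|\prec1$. The identity
$$G^x=G_0+(z-z_0)G_0^2+(z-z_0)^2G_0G^xG_0$$
gives $\|W^{-1}G^xW^{-1}\|\prec N^{2\varepsilon}$. As $\varepsilon$ is arbitrary, this norm is $\prec1$.

The entry bound follows because $\|We_a\|^2=\|We_ae_a^*W\|_2\prec1$ by (5). The bound outside the block follows because $w_{1/N}\le1/\eta$ outside the window. Finally, (2) gives
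$$G^x-G^{x'}=-\rho^{-1}G^x(1+mV(x))\,\big(t(x)-t(x')\big)\,(1+mV(x'))G^{x'}.$$
Since $G^xV(x)=1-G^x(H-z)$, we have $\|G^x(1+mV(x))W^{-1}\|\prec\sqrt N$, and similarly on the right. Applying (5) to the middle factor proves the continuity bound. ∎

We shall twice integrate by parts with respect to the entries of $H$. For a real entry $h$ of variance $\sigma^2$, Taylor's formula gives
$$\big|\mathbb E\,h\phi(h)-\sigma^2\mathbb E\,\phi'(h)\big|\le\mathbb E\Big[(|h|^3+\sigma^2|h|)\sup_{0\le\theta\le1}|\phi''(\theta h)|\Big]. \tag{7}$$
For a complex entry we use the two-dimensional version. The remainder is $O(N^{-3/2+\varepsilon})$ whenever the supremum is $\prec1$ and polynomially bounded. The entry bound of Lemma 3 survives the replacement of $h$ by $\theta h$. This follows from the resolvent expansion, since the change has rank at most two and size $\prec N^{-1/2}$.

**Lemma 4.** *The following limits hold in probability, with $N\to\infty$ taken first. As $y\to\infty$, we have $\nu(r^{\Lambda_N})\to0$ and $y\|r\|_2^2\to\pi$. For fixed $y$, as $\Lambda\to\infty$,*
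$$\nu(r^{\Lambda_N}-r^\Lambda)+\|r\,\mathbf 1_{|\ell|>\Lambda}\|_2\to0 .$$

*Proof.* We use a loop equation, as in [18]. Put $G=G(z)$, $g=\langle G\rangle$ and $P=1+zg+g^2=\langle HG\rangle+g^2$. By (7) and Lemma 3,
$$\mathbb E|P|^2=-\frac{2/\beta-1}N\,\mathbb E\,\langle G^2\rangle\bar P-\frac2{\beta N^2}\,\mathbb E\,\overline{(z+2g)}\,\langle GG^{*2}\rangle+O(N^{-1/2+\varepsilon}).$$
We have $|\langle G^2\rangle|/N\le|g|/y$, $|\langle GG^{*2}\rangle|/N^2\le|g|/y^2$ and $|g|^2\le C(1+|P|)$. Hence $\mathbb E|P|^2\le Cy^{-1}(1+\mathbb E|P|^2)+o(1)$. The two roots of $P$ as a polynomial in $g$ are $m_{sc}(z)$ and $1/m_{sc}(z)$, and the second has imaginary part at most $-c$. Therefore, for large $y$,
$$\limsup_N\mathbb E|g-m|^2\le C/y . \tag{8}$$
By (A), $s_N(y):=\sum_{j\in\mathcal I}r_j=(g-\mathrm{Re}\,m)/\rho+o(1)$. Also $y\|r\|_2^2=\mathrm{Im}\,g/\rho$. Together with $n/2\Lambda_N\to1$, this proves the first two limits.

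Applying (8) at height $\Lambda$ gives $\limsup_N\mathbb E\sum_{|\ell_j|>\Lambda}\ell_j^{-2}\le C/\Lambda$. In view of (B), it remains to control the sum of the $r_j$ over $\Lambda<|\ell_j|\le\Lambda_N$. For any $y'$ this sum equals
$$s_N(y')+\sum_{j\in\mathcal I}\Big(\frac{\mathbf 1_{|\ell_j|>\Lambda}}{\ell_j-iy}-\frac1{\ell_j-iy'}\Big).$$
The last summand is $O(\ell_j^{-2})$, so the last sum converges in law to its $\mathrm{Sine}_\beta$ analogue.

For $\mathrm{Sine}_\beta$, the variance bound and Borel–Cantelli show that the counting function is $u+O(1+|u|^{3/5})$ almost surely. By summation by parts, its principal value sums $\sum_j(\ell_j-iy')^{-1}$ converge, and they tend to $i\pi$ as $y'\to\infty$ (compare [19]). By (8), $s_N(y')$ also tends to $i\pi$. The sum in question thus converges in law to the principal value tail of $\mathrm{Sine}_\beta$, which vanishes as $\Lambda\to\infty$. ∎

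We next show that a small Gaussian component randomizes the eigenvectors inside the window. Let $\Xi$ be an independent GOE or GUE matrix and put $H_s=\sqrt{1-s}\,H+\sqrt s\,\Xi$. Let $U$ be the $N\times n$ matrix of the eigenvectors of $H_s$ in its window. Given all the eigenvalues and eigenvectors, let $R$ be Haar distributed on $O(n)$ or $U(n)$.

**Lemma 5.** *For $s=N^{-2/3}$, replacing $U$ by $UR$ changes the joint law of all eigenvalues and eigenvectors of $H_s$ by $o(1)$ in total variation.*

*Proof.* As in [16], condition on $\Xi$, with $\|\Xi\|\le3$. Apply (D) with $\Theta=\sqrt{s/(1-s)}\,\Xi$ and $B=\Xi$. Since $\|\Theta\|\to0$, the solution $M$ is close to $m_{sc}$ near $E$. Its derivative $M^2/(1-\langle M^2\rangle)$ is therefore bounded there. By (A), the indices in the window are bulk indices, and their quantiles differ by $O(n/N)$. Consequently there is a scalar $q$ with
$$\|U^*\Xi U-q\|_2\prec nN^{-1/2}. \tag{9}$$

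Now condition on $H$ instead. The eigenvalues and eigenvectors have a density $\mathsf p$ proportional to
$$\exp\Big(-\frac{\beta N}{4s}\|H_s-\sqrt{1-s}\,H\|_2^2\Big)$$
with respect to the product of $\prod_{i<j}|\lambda_i-\lambda_j|^\beta d\lambda$ and Haar measure. Fix one matrix $R$ of each size. The map $\Phi:U\mapsto UR$ preserves this reference measure, because the window depends only on the eigenvalues.

The map $\Phi$ changes $H_s$ by $UB_1U^*$, where $B_1$ is traceless and $\|B_1\|_2\le2\eta\sqrt n$. By (9), uniformly in $R$,
$$\Big|\log\frac{\mathsf p\circ\Phi}{\mathsf p}\Big|\le\frac{\beta N}{4s}\Big(2\sqrt s\,|\mathrm{Tr}\,U^*\Xi UB_1|+\|B_1\|_2^2\Big)\prec\frac{n^{5/2}}{\sqrt{Ns}}+\frac{n^3}{Ns}\prec N^{-1/24}.$$
The total variation distance is at most $\mathbb E(1-\mathsf p\circ\Phi/\mathsf p)_+$, averaged over $H$ and $R$. This tends to zero. ∎

The window still contains a growing number of levels. The next estimate reduces it to a fixed number. Let $n\ge3$, let $A$ be a complex $n\times n$ matrix, and put $X=nR^*AR$ with $R$ Haar distributed. For a complex diagonal matrix $v$ define the polynomials
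$$D(v,A)=\det(1+vX),\qquad F_{ij}(v,A)=D(v,A)\,\big[X(1+vX)^{-1}\big]_{ij}.$$

**Lemma 6.** *Given $C_1$ and $\alpha'>0$, there are $\varepsilon_0>0$ and $C$, independent of $n$, with the following property. Let $A(x)$ and $A'(x)$ be bounded by $C_1$ and $\alpha'$-Hölder with constant $C_1$, both in the norm $\nu$. Let $\nu(v),\nu(v')\le\varepsilon_0$. Then for $\phi=D$ or $\phi=F_{ij}$,*
$$\Big\|\sup_x|\phi(v,A(x))-\phi(v',A'(x))|\Big\|_{L^4}\le C\Big(\nu(v-v')+\sup_x\nu(A(x)-A'(x))\Big)^{1/2}. \tag{10}$$

*Proof.* We first show that a principal $q\times q$ block $X_q$ satisfies
$$\big\|\,\|X_q\|_2\big\|_{L^{2q}}\le Cq\,\nu(A). \tag{11}$$
For $q>n/4$ this follows from $\|X\|_2=n\|A\|_2$. Otherwise let $\Gamma$ be an $n\times q$ standard Gaussian matrix. Its polar decomposition gives, in law,
$$\Gamma^*A\Gamma=TX_qT,\qquad T=(\Gamma^*\Gamma/n)^{1/2}\ \text{ independent of }X_q. \tag{12}$$
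The standard lower bound on the least singular value of a tall Gaussian matrix gives $T\ge c$ with probability at least $1/2$. It therefore suffices to prove (11) for $\Gamma^*A\Gamma$.

The mean of this matrix is $\mathrm{Tr}A$ times the identity. By symmetrization and a rotation of the two Gaussian copies, the centred part has $L^{2q}$ norm at most twice that of $\Gamma_1^*A\Gamma_2$, with $\Gamma_1,\Gamma_2$ independent. For fixed $B$, Minkowski's inequality and the moments of the $\chi^2$ distribution give $\mathbb E\|B\Gamma\|_2^{2q}\le(3q)^q\|B\|_2^{2q}$. Applying this twice proves (11).

Now expand $\phi=\sum_k\phi_k$, where
$$\phi_k=\sum_{|I|=k}v_I\,d_I,\qquad v_I=\prod_{l\in I}v_l .$$
For $\phi=D$, the factor $d_I$ is the principal minor of $X$ on $I$. For $\phi=F_{ij}$, the set $I$ avoids $i$ and $j$, and $d_I$ is the minor with rows $(i,I)$ and columns $(j,I)$. Let $k'\in\{k,k+1\}$ be the size of the minor. Hadamard's inequality and (11) give
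$$\mathbb E|d_I|^2\le\big(Ck'\nu(A)^2\big)^{k'}.$$

By permutation invariance, $\mathbb E\,d_I\bar d_{I'}=c(|I\cap I'|)$ for a function $c$ on $\{0,\dots,k\}$. We set $c=0$ at values that do not occur. Newton's interpolation formula gives $c(u)=\sum_q\binom uq h_q$ with $|h_q|\le2^k\mathbb E|d_I|^2$. This serves as a Hoeffding decomposition:
$$\mathbb E|\phi_k|^2=\sum_Qh_{|Q|}\Big|\sum_{I\supset Q}v_I\Big|^2\le2^kb_k\,\mathbb E|d_I|^2,\qquad b_k=\sum_Q\Big|\sum_{I\supset Q}v_I\Big|^2 .$$
For independent uniform signs $\sigma_l$ we have $b_k=\mathbb E|\sum_Iv_I\prod_{l\in I}(1+\sigma_l)|^2$. Parseval's identity on the circle $|\omega|=u$ then yields
$$b_ku^{2k}\le\sup_{|\omega|=u}\prod_l\big(|1+\omega v_l|^2+|\omega v_l|^2\big)\le\exp\big(Cu\nu(v)+Cu^2\nu(v)^2\big).$$
Here we used that omitting two entries of $v$ at most triples $\nu(v)$. For $k\ge1$, the choice $u=\sqrt k/\nu(v)$ gives $b_k\le(C\nu(v)^2/k)^k$. The powers of $k$ cancel, and we obtain, for $p=2$,
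$$\|\phi_k\|_{L^p}\le(C_p\nu(A))^{k'}\nu(v)^k . \tag{13}$$

Hypercontractivity extends (13) to every $p$. The groups $SO(n)$ and $SU(n)$, with the Hilbert–Schmidt metric, have Ricci curvature at least $cn$. Their heat semigroups therefore contract $L^2$ into $L^p$ at time $Cn^{-1}\log p$ [20]. Polynomials of degree at most $q$ in the entries and their conjugates form an invariant space. On this space the Casimir formula bounds the Laplacian by $Cq(q+n)$. So for $q\le4n$ their $L^p$ norm is at most $p^{Cq}$ times their $L^2$ norm. We apply this with $q=2k'$, on $SU(n)$ or on each component of $O(n)$.

Fix $p\ge4$ with $p\alpha'>2d$, and choose $\varepsilon_0$ with $4C_pC_1\varepsilon_0\le1/2$. By (13), $\phi$ is a bounded analytic $L^p$-valued function on $\{\nu(v)<2\varepsilon_0,\ \nu(A)<2C_1\}$. By Cauchy's estimate it is Lipschitz on the domain of half this size.

Let $\theta$ be the bracket on the right of (10). The difference on the left has $L^p$ norm at most $C\theta$ at each $x$. Its increments have $L^p$ norm at most
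$$C\min(\theta,|x-x'|^{\alpha'})\le C\theta^{1/2}|x-x'|^{\alpha'/2}.$$
Kolmogorov's continuity estimate gives (10). ∎

*Proof of the Theorem.* Assume first that the traces (3) converge. In Steps 1–3 we work with $H_s$, $s=N^{-2/3}$, in place of $H$.

*Step 1: reduction to the window.* Take
$$\delta(\lambda)=\frac{\mathbf 1_{|\lambda-E|>\eta}}{\lambda-z}+\frac{i\pi}{2\eta}\mathbf 1_{|\lambda-E|\le\eta}-m .$$
Then $\delta\in\mathcal F_\eta$ and $\int\delta\rho_{sc}=O(\eta+y/N\eta)$, so Lemma 2 applies. By construction $G=m+\Delta+N\rho\,Ur^{\Lambda_N}U^*$, and hence
$$1+GV=(1+N\rho\,Ur^{\Lambda_N}U^*K')(1+\Delta K)(1+mV).$$
Substituting this into $G^x=G-GV(1+GV)^{-1}G$ gives the exact identity
$$\mathcal G_N(x,iy)\big|_{\mathcal I\times\mathcal I}=r-r\,nA(x)\big(1+r^{\Lambda_N}nA(x)\big)^{-1}r,\qquad A=\frac{N\rho}nU^*K'U. \tag{14}$$

Put $A_0(x)=(N/n)U^*t(x)U$. Apply Lemmas 1 and 2 with $\varphi=(2\rho\eta)^{-1}\mathbf 1_{[E-\eta,E+\eta]}$. For some $c>0$, with high probability,
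$$\nu(A(x)-A_0(x))\le N^{-c},\qquad\nu(A_0(x)-A_0(x'))\le C|x-x'|^\alpha+N^{-c}.$$
Moreover, the trace of each word in the matrices $A_0(x),A_0(x)^*$ differs from the corresponding trace (3) by $O(N^{-c})$.

The increments of $A$ and $A_0$ also obey the crude bound $N^C|x-x'|^\alpha$. The smaller of the two increment bounds is at most $C_1|x-x'|^{\alpha'}$, with $\alpha'=\alpha c/(C+c)$. Since $A(0)=A_0(0)=0$, both families satisfy the hypotheses of Lemma 6. For large $N$ the constants do not depend on $y$.

*Step 2: convergence.* By Lemma 5 we may replace $U$ by $UR$. The matrix $\Delta$ is scalar on the window, so $\Delta$ and $K'$ are unchanged. Thus $A$ and $A_0$ are simply conjugated by $R$. We condition on everything except $R$.

Let $Y^N=nR^*A_0R$. For fixed $q$, the matrix $T$ in (12) tends to the identity. A finite block of $Y^N$ therefore has the same limit as $\langle g_i,A_0(x)g_j\rangle$. Any real linear combination of the real and imaginary parts of these variables is a Gaussian quadratic form. Its $k$th cumulant is a linear combination of traces of words in $A_0,A_0^*$, and is bounded by $C^kk!$. (When $\beta=1$ we use here that $A_0$ is symmetric.) Hence the finite-dimensional distributions converge, and the limit is determined by the limits of (3). The same calculation with $t$ in place of $A_0$ identifies this limit with $Y$. Tightness in $x$ follows from (13) with $\phi=F_{ij}$ and $k=0$. The conditional limit law is deterministic, so by (B) the pair $(\ell,Y^N)$ converges to an independent pair $(\mathrm{Sine}_\beta,Y)$.

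The right side of (14) is $r-rFr/D$, evaluated at $(r^{\Lambda_N},A)$. Let $\Psi^N_{y,\Lambda}$ be (4) evaluated at $(\ell,Y^N)$. It is the same expression at $(r^\Lambda,A_0)$, restricted to $|\ell_j|\le\Lambda$.

By Lemma 4 and (10) with $v'=0$, both determinants stay within $1/2$ of $1$ for all $x$, outside an event whose limiting probability $\theta(y)$ tends to zero as $y\to\infty$. By (10) with $A'=0$, the variables $\sup_x|F_{ij}|$ are uniformly bounded in $L^4$. Now use
$$\|rBr\|_2^2=\sum_{i,j}|r_i|^2|r_j|^2|B_{ij}|^2$$
together with (10) and Lemmas 3 and 4. For every $u>0$ we get
$$\limsup_{\Lambda\to\infty}\limsup_{N\to\infty}\mathbb P\Big(\sup_x\|\mathcal G_N(x,iy)-\Psi^N_{y,\Lambda}(x)\|_2>u\Big)\le\theta(y). \tag{15}$$

The resolvent identity gives $\mathcal G_N(x)=h_y(\mathcal G_N(x,iy))$, where $h_y(B)=B(1+i(y-1)B)^{-1}$. The inverse here has norm at most $y$. So an error $u\le1/2y^2$ in (15) becomes an error of at most $2y^2u$ after $h_y$ is applied. Note that $\theta(y)$ does not depend on $u$.

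Insert a continuous cutoff where the determinant is small or this inverse is large. Then $h_y(\Psi_{y,\Lambda})$ is an almost everywhere continuous function of the limiting pair. We have thus approximated $\mathcal G_N$ in probability, to any accuracy, by sequences that converge in law. It follows that $(\mathcal G_N,\ell,Y^N)$ converges jointly, and that $\mathcal G$ is the function of $(\ell,Y)$ described after (4). In particular its law depends only on $\beta$ and the limits of (3).

*Step 3: properties of the limit.* The operators $1+2i\mathcal G_N(x)$ are unitary, and hence so is $1+2i\mathcal G(x)$. Therefore $\mathcal G(x)=(\mathcal H(x)-i)^{-1}\oplus0$, with $\mathcal H(x)$ self-adjoint on a closed subspace. Its spectrum is discrete because $\mathcal G(x)$ is compact.

Put $\mathcal G(x,iy)=(\mathcal H(x)-iy)^{-1}\oplus0$, and define $\tau(x,y)$ entrywise by $\mathcal G(x,iy)=r-r\tau(x,y)r$. Before the limit is taken, $\tau=F/D$. Use (10) with $v'=0$ and Lemma 4, and let $N\to\infty$. As $y\to\infty$ we obtain, in probability,
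$$\sup_x|\tau_{ij}(x,y)-Y_{ij}(x)|\to0,\qquad y\sup_x\|\mathcal G(x,iy)-r\|_2=O(1). \tag{16}$$

The first relation gives $-iy\,\mathcal G(x,iy)_{jj}\to1$ uniformly in $x$. On the other hand, $-iy\,\mathcal G(x,iy)$ tends strongly to the projection onto the subspace just mentioned. Almost surely, that subspace is therefore all of $\ell^2(\mathbb Z)$ for every $x$.

The Hermitian part of $y\mathcal G(x,iy)$ is $\phi(\mathcal H(x)/y)$, where $\phi(u)=u/(1+u^2)$. For large $y$, the Hermitian part of $yr$ has at least $y$ eigenvalues above $2/5$ and at least $y$ below $-2/5$. By (16) and Weyl's inequalities, only $O(1)$ of them can move by more than $1/5$. So with probability tending to one, every $\mathcal H(x)$ has an eigenvalue above $y/5$ and one below $-y/5$. This proves (ii).

Finally, $\mathcal G(0)$ determines $\ell$, and then (16) recovers $Y$ from $\mathcal G$. Integrating over the Gaussian vectors one at a time gives
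$$\mathbb E\,Y^\#_{12}(x_1)Y^\#_{23}(x_2)\cdots Y^\#_{k1}(x_k)=\lim_N\mathrm{Tr}\;t^\#(x_1)\cdots t^\#(x_k),$$
where the left side means $\mathbb EY^\#_{11}(x_1)$ if $k=1$. This completes (i).

*Step 4: removal of the Gaussian component.* We use the continuity argument of [2]. Let $\xi$ be the trace of a word of length $k\ge2$ in the operators $\mathcal G_N(x),\mathcal G_N(x)^*$. It equals $(N\rho)^{-k}$ times the trace of a product of $k$ resolvents. By Lemma 3 and the identity $G^{x*}G^x=\mathrm{Im}\,G^x/\mathrm{Im}\,z$, every entry of a product of $q$ such resolvents is $\prec N^{q-1}$. The first three derivatives of $\xi$ with respect to an entry of $H$ are therefore $\prec1$.

Let $\Phi$ be a smooth function of such traces, with words of bounded length. Suppose that the absolute values of its partial derivatives of orders one to three have sum at most $b$. Differentiate $\mathbb E\Phi(H_{s'})$ for $0<s'<s$ and apply (7) to the entries of $H$ and of $\Xi$. The second-order terms cancel, and there are $O(N^2)$ remainders. Thus
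$$|\mathbb E\Phi(H_s)-\mathbb E\Phi(H)|\le b\,sN^{1/2+\varepsilon}=b\,N^{-1/6+\varepsilon}. \tag{17}$$
In particular, the traces $\xi$ for $H$ converge jointly in law to those of $\mathcal G$.

We next pass from traces to entries. The words at $x=0$ determine the measure $\sum_j\delta_{\ell_j}/(1+\ell_j^2)$, and its weak convergence gives the convergence of each $\ell_j$. The limiting $\ell_j$ are distinct and nonzero. So for large $N$, the projection onto the $j$th coordinate is $\mathcal G_N(0)h(\mathcal G_N(0))$ for a continuous bump function $h$. Approximate $h$ uniformly by polynomials in its variable and the conjugate. It follows that the cyclic products
$$\mathcal G^\#_N(x_1)_{j_1j_2}\,\mathcal G^\#_N(x_2)_{j_2j_3}\cdots\mathcal G^\#_N(x_k)_{j_kj_1}$$
converge in law, jointly with the traces.

Averaging a monomial in the entries and their conjugates over the random phases gives either zero or a product of cyclic products. (For random signs this uses that $\mathcal G_N$ is symmetric.) The entries are bounded by one, so they converge jointly in law. The tails $\|\mathcal G_N(x)\|_2^2-\sum_{|i|,|j|\le q}|\mathcal G_N(x)_{ij}|^2$ converge in law too. This proves convergence for the Hilbert–Schmidt norm at any finitely many values of $x$.

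For equicontinuity, take a net in $\Omega$ of mesh $N^{-1/(40d)}$. By Lemma 3, the oscillation of $\mathcal G_N$ on this scale tends to zero. Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $0$ below $1/2$ and to $1$ above $1$. Fix $u,a>0$ and apply (17) to
$$\Phi=\vartheta\Big(\sum\vartheta\big(u^{-2}\|\mathcal G_N(x)-\mathcal G_N(x')\|_2^2\big)\Big),$$
where the sum runs over pairs of net points with $|x-x'|\le a$. There are $O(N^{1/20})$ pairs, so $b=O(N^{3/20})$ and the error in (17) tends to zero. Equicontinuity in probability thus passes from $H_s$ to $H$. Hence $\mathcal G_N\to\mathcal G$ for $H$ as well.

*Step 5: the converse.* Suppose that $\mathcal G_N$ converges. Every subsequence has a further subsequence along which the traces (3) converge. By (i), their limits are the same for all these subsequences. So the traces converge. ∎

*Proof of Corollary 1.* By Skorokhod's theorem we may assume that $\mathcal G_N\to\mathcal G$ almost surely. Consider a bounded interval whose endpoints are not eigenvalues of $\mathcal H(x_0)$. The levels in it converge with multiplicity, uniformly for $x$ near $x_0$.

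By (ii), the levels of $\mathcal H(x)$ can locally be labelled by $\mathbb Z$, increasingly and continuously in $x$. Two such labellings differ by a constant. Since $\Omega$ is convex, there is a unique global labelling with $\epsilon_j(0)=\ell_j$. For large $N$, its offset from the labelling at finite $N$ is constant on each set of a finite open cover, and vanishes at $0$. This proves the uniform convergence of the labelled levels.

To study the limit at fixed $x$ we may take $H$ Gaussian. By (E), the probability that a given bounded interval contains two levels within distance $u$ is $O(u)$. So $\mathcal H(x)$ has simple spectrum almost surely. The eigenprojections then converge in norm, and the products in the statement are traces of products of eigenprojections. By (8), $\#\{0\le\ell_j\le1\}$ is bounded in $L^2$. This gives the uniform integrability needed for $o_N$. ∎

*Proof of Corollary 2.* Write the Gaussian process as $H(u)=f(u)[H(0)+V(x)]$. The Gaussian field $V$ is independent of $H(0)$, and $f(u)\to1$ uniformly for $x\in\Omega$. Its covariance gives
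$$\mathbb E\,\nu(V(x)-V(x'))^p\le C_p|x-x'|^p,$$
so its $\tfrac12$-Hölder constant is bounded in probability. Also, in probability,
$$\|V(x)\|\to0,\qquad\mathrm{Tr}V(x)\to0,\qquad\rho^2\mathrm{Tr}V(x)V(x')\to\beta xx'/2 .$$
The traces (3) therefore have the limits
$$\mathrm{Tr}\,t(x)\to-i\pi\beta x^2/2,\qquad\mathrm{Tr}\,t^\#(x)t^\#(x')\to\beta xx'/2, \tag{18}$$
and the longer traces tend to zero. Applying the Theorem conditionally on $V$ gives the common limit $\mathcal G^{GP}_\beta$.

If $\|V_N\|\to0$, the family $xV_N$ has these same limiting traces. Conversely, if $\mathcal G_N\to\mathcal G_\beta^{GP}$, then the Theorem gives $\|t(x)\|^4\le\mathrm{Tr}(t(x)t(x)^*)^2\to0$. For $x\ne0$ this forces $\|V_N\|\to0$. The assertion about $o_N$ follows from Corollary 1.

For $p_N$ we must show that the limiting levels never meet when $\beta=1$. We may use the process $H_1\cos u+H_2\sin u$, with independent GOE matrices. At each $x$ its level velocities are standard Gaussians, independent of the levels. On bounded sets, its two-point function is at most $C|\epsilon-\epsilon'|$, uniformly in $N$ [14]. For a smooth compactly supported $\vartheta\ge0$ put
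$$\Phi(x)=\sum_{i\ne j}\vartheta(\epsilon_i(x))\,\vartheta(\epsilon_j(x))\log\Big(1+\frac1{|\epsilon_i(x)-\epsilon_j(x)|}\Big).$$
The two facts above bound $\mathbb E\Phi(0)$ and $\mathbb E|\Phi'(x)|$ uniformly in $N$ and $x$. Hence $\sup_x\Phi(x)$ is bounded in probability, and the limiting levels do not meet.

Each eigenprojection therefore converges uniformly in $x$. So does its continuous real unit eigenvector, once the sign is fixed at $x=0$. The same uniform integrability as before gives the convergence of $p_N$. ∎

To summarize, under (1) the parametric bulk statistics of a real or complex Wigner matrix forget the distribution of its entries and retain exactly the scattering traces of the perturbation. The Gaussian process of [4] is the class given by (18) with all longer traces zero, and Corollary 2 says exactly which linear traceless perturbations belong to it at the band centre. We have not treated the symplectic class or the spectral edges, nor the lattice and boson models simulated in [4].

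---

[1] P. Bourgade, L. Erdős, H.-T. Yau and J. Yin, Comm. Pure Appl. Math. **69**, 1815 (2016).

[2] P. Bourgade and H.-T. Yau, Comm. Math. Phys. **350**, 231 (2017).

[3] B. D. Simons and B. L. Altshuler, Phys. Rev. Lett. **70**, 4063 (1993).

[4] Y. Alhassid and H. Attias, Phys. Rev. Lett. **74**, 4635 (1995); arXiv:cond-mat/9502019.

[5] I. L. Aleiner and K. A. Matveev, Phys. Rev. Lett. **80**, 814 (1998).

[6] F. M. Marchetti, I. E. Smolyarenko and B. D. Simons, *Universality of parametric spectral correlations: local versus extended perturbing potentials*, arXiv:cond-mat/0304691.

[7] L. Benigni and G. Cipolloni, *Fluctuations of eigenvector overlaps and the Berry conjecture for Wigner matrices*, arXiv:2212.10694.

[8] G. Cipolloni, L. Erdős, J. Henheik and O. Kolupaiev, *Eigenvector decorrelation for random matrices*, arXiv:2410.10718.

[9] L.-C. Tsai, *Infinite dimensional stochastic differential equations for Dyson's model*, arXiv:1405.6692.

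[10] R. Allez, J. Bun and J.-P. Bouchaud, *The eigenvectors of Gaussian matrices with an external source*, arXiv:1412.7108.

[11] A. Barbe, B. De Bruyne and R. Allez, *The eigenvector bead process*, arXiv:2511.12623.

[12] G. Olshanski and A. Vershik, Amer. Math. Soc. Transl. Ser. 2 **175**, 137 (1996).

[13] L. Erdős, A. Knowles, H.-T. Yau and J. Yin, Electron. J. Probab. **18**, no. 59 (2013).

[14] M. L. Mehta, *Random Matrices*, 3rd ed. (Elsevier, 2004).

[15] G. Cipolloni, L. Erdős and D. Schröder, *Rank-uniform local law for Wigner matrices*, arXiv:2203.01861 (version of September 2023).

[16] G. Cipolloni, L. Erdős, J. Henheik and O. Kolupaiev, *Gaussian fluctuations in the equipartition principle for Wigner matrices*, arXiv:2301.05181.

[17] M. Aizenman, R. Peled, J. Schenker, M. Shamis and S. Sodin, *Matrix regularizing effects of Gaussian perturbations*, Commun. Contemp. Math. **19**, 1750028 (2017).

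[18] P. Bourgade, K. Mody and M. Pain, Comm. Math. Phys. **390**, 1017 (2022).

[19] M. Aizenman and S. Warzel, Probab. Theory Related Fields **163**, 61 (2015).

[20] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014), Chapter 5; G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge, 2010), Appendix F.
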